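\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pc}{P^{\mathrm{cont}}}
\newcommand{\Phib}{\overline{\Phi}}
\newcommand{\Ball}[1]{\overline{B}_{#1}(0)}

\title{\textbf{Dimension-Free Robustness of\\ Euclidean Distance-based Flow Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow Matching with an unsquared Euclidean loss follows a conditional geometric median instead of a conditional mean. Heilmann and Ochs proved that this reduces the Wasserstein error to a bounded clean target when the contamination is a single, sufficiently remote point, provided the flow exists. We prove that the flow always exists and extend their guarantee to arbitrary remote contaminating distributions, with an explicit separation condition. If a proportion $\epsilon$ of the data is contaminated, the probability of generating an outlier is at most $(1+o(1))\,\epsilon/\sqrt{4\pi\log(1/\epsilon)}$ as the separation grows and $\epsilon\to0$. This bound depends neither on the dimension nor on the shape of the contamination, and its constant is optimal. It gives corresponding bounds on the Wasserstein error. The main tool is a dimension-free maximal inequality for Gaussian mixtures. We also show that the Wasserstein improvement can fail for two remote points when $\epsilon$ is close to $1/2$, and that one nearby point can absorb almost all generated mass in high dimension.
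\end{abstract}

\section{Introduction}
Flow Matching (FM) \citep{lipman,liu,albergo} generates samples by moving Gaussian noise along a vector field fitted by least squares. At the population level it reproduces the distribution it is trained on. If that distribution is a mixture $(1-\epsilon)P+\epsilon Q$ of a clean part $P$ and a contamination $Q$, then a proportion $\epsilon$ of the output is contaminated too.

\citet{HO} proposed to drop the square from the loss and called the result $L_{2,1}$ Flow Matching. Their main result (Theorem 4.3 there) takes $P$ in the unit ball and $Q=\delta_{Ru}$ for a unit vector $u$. Assuming that the flow ODE has a solution, it shows that for sufficiently large $R$ the generated distribution is closer to $P$ in $W_1$ than the contaminated target is. They leave open the well-posedness of the flow and guarantees for other contaminations.

The difficulty with a general $Q$ is that a trajectory can be pulled away in any direction and at any time. The probability of this has to stay below $\epsilon$, so one cannot afford a factor that grows with the dimension or with the number of outlier clusters. We show that no such factor occurs, and that for small $\epsilon$ a single point is asymptotically the worst remote contamination.

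We first prove existence and almost sure uniqueness of the flow for every target (Theorem~\ref{thm:wp}). We then reduce robustness to a maximal inequality and prove that inequality with the optimal leading constant (Theorem~\ref{thm:max}). Our main result, Theorem~\ref{thm:main}, bounds the outlier probability and the Wasserstein error at finite separation. It contains the theorem of Heilmann and Ochs, for every $\epsilon<1/2$ and without the existence assumption. Finally, two examples show which extensions are impossible.

\subsection{Related Work}
The closest work is \citet{HO}. From their proofs we take the change of variables in Section~\ref{sec:background} and the idea of following a trajectory until the contamination crosses a threshold. Their exact solution for two point masses supplies the lower bound matching our result. Other robust losses for diffusion models are studied by \citet{khrapov} and \citet{li}. \citet{schofield} observe empirically that an $L_1$ loss makes Flow Matching more prone to mode collapse.

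Our maximal inequality is related to the Gaussian version of Talagrand's convolution conjecture, settled by \citet{EL} and \citet{lehec}. For a single log-convex function $f$ with Gaussian mean one, \citet{GMRS} proved the sharp bound $\Prob(f(G)\ge a)\le 1-\Phi(\sqrt{2\log a})$ for $a>1$, and they report that van Handel obtained it independently. This controls a mixture likelihood ratio at one fixed time, whereas we need all times at once. The supremum over time is an Ornstein--Uhlenbeck maximal function. For general integrable functions, even a dimension-free bound of order $1/a$ for it is open \citep{wang}. We exploit the mixture structure and the fact that the median responds to directions as well as to weights.

Our use of Ehrhard's inequality follows \citet{GMRS}. Estimating a gradient through its energy between two level sets is a technique from elliptic equations \citep{talenti,benilan}, applied in Gauss space by \citet{betta}.

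\section{Technical Background}\label{sec:background}
The source is $P_0=\mathcal N(0,I_n)$, and $G$ denotes a random vector with this law. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\Phib=1-\Phi$, and $\hat\xi=\xi/\norm{\xi}$. A geometric median of a probability measure $\pi$ is a minimizer of
\[
a\mapsto\int(\norm{a-\xi}-\norm{\xi})\,\pi(\dd\xi).
\]
Subtracting $\norm{\xi}$ makes moment assumptions unnecessary.

\subsection{The Euclidean distance flow}
For a target $\mu$ and $(X_0,X_1)\sim P_0\otimes\mu$, the $L_{2,1}$ objective is $\int_0^1\E\norm{v_t(X_t)-(X_1-X_0)}\,\dd t$, where $X_t=(1-t)X_0+tX_1$. As in \citet[Section 4.2]{HO}, we study its pointwise minimizer and the ODE
\begin{equation}\label{eq:ode}
\frac{\dd}{\dd t}Z_t=\frac{m_t(Z_t)-Z_t}{1-t},\qquad 0\le t<1.
\end{equation}
Here $m_t(x)$ is any Borel selection of a geometric median of the posterior, which is proportional to $\exp(-\norm{x-t\xi}^2/(2(1-t)^2))\,\mu(\dd\xi)$. In the variables $z=t/(1-t)$ and $Y(z)=Z_t/(1-t)$, this becomes
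\begin{equation}\label{eq:odeY}
Y'(z)=m(z,Y(z)),\qquad z\ge0,
\end{equation}
where $m(z,y)$ is a geometric median of
\[
\pi_{z,y}(\dd\xi)\propto \ell_z(y,\xi)\,\mu(\dd\xi),\qquad
\ell_z(y,\xi)=\exp\Big(z\ip{y}{\xi}-\tfrac12z^2\norm{\xi}^2\Big).
\]

\subsection{Discussion of mathematical details}
Solutions are locally absolutely continuous and satisfy the ODE almost everywhere. A solution process starts from $Z_0\sim P_0$, and we write $\rho_t=\operatorname{Law}(Z_t)$. The constants $K$, $K_1$ and those implied by $O(\cdot)$ are universal. Proofs are collected in Appendix~\ref{app:proofs}.

For $f:\R^n\to\R$, let $f^*(x)=\inf\{h:P_0(f\le h)\ge\Phi(x)\}$. This function is nondecreasing, it maps a standard normal variable to the law of $f(G)$, and
\[
P_0(f<f^*(x))\le\Phi(x)\le P_0(f\le f^*(x)).
\]
We use three classical facts.
\begin{itemize}
\item[(G1)] If $f$ is convex, then $f^*$ is convex \citep{ehrhard}; see also \citet[Section 4]{GMRS}.
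\item[(G2)] A set $A$ has Gaussian perimeter at least $\varphi(\Phi^{-1}(P_0(A)))$. If $f$ is $1$-Lipschitz, then $f^*(x)\le f^*(0)+x$ for $x\ge0$ \citep{ST,borell}.
\item[(G3)] If $\nu$ is a centered Gaussian measure and $A=-A$ is convex, then $z\mapsto\nu(A-z\xi)$ is nonincreasing on $[0,\infty)$ for every $\xi$ \citep{anderson}.
\end{itemize}

\section{Well-posedness of the Geometric Median Flow}
The median field can be discontinuous and can depend on the selection. Neither affects the generated distribution.

\begin{theorem}\label{thm:wp}
For every probability measure $\mu$ on $\R^n$ and every Borel median selection, \eqref{eq:ode} has a solution on $[0,1)$ from every initial point. Outside a $P_0$-null set of initial points, the solution is unique, independent of the selection, and a Borel function of the initial point. If $\mu$ is not concentrated on an affine line, the field is locally Lipschitz in space and there is no exceptional set.
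\end{theorem}

Thus a solution process always exists, and $\rho_t$ is determined by the target alone.

\section{Robustness analysis}
We work in the contamination model of \citet{huber},
\[
\mu=\Pc=(1-\epsilon)P+\epsilon Q,\qquad 0<\epsilon<1/2.
\]
Throughout this section, $P$ is supported in $\Ball{1}$ and $Q$ is any distribution supported in $\{\norm{\xi}\ge R\}$, where $R>1$. Set
\[
\lambda=\frac{1-\epsilon}{\epsilon},\qquad \epsilon^*=\Phib\big(\sqrt{2\log\lambda}\big).
\]
Then $\epsilon^*\le1/(2\lambda)<\epsilon$, and $\epsilon^*\sim\epsilon/\sqrt{4\pi\log(1/\epsilon)}$ as $\epsilon\to0$. For $P=\delta_0$ and $Q=\delta_b$, the flow converges almost surely and its terminal law is
\begin{equation}\label{eq:dirac}
(1-\epsilon^*)\delta_0+\epsilon^*\delta_b
\end{equation}
\citep[proof of Theorem 4.2]{HO}. We measure the angular spread of $Q$ by the Gaussian width
\[
w(Q)=\E\,S_Q(G),\qquad S_Q(g)=\sup_{\xi\in\operatorname{supp}Q}\ip{g}{\hat\xi}.
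\]
It satisfies $0\le w(Q)\le\sqrt n$ and vanishes for a point mass.

\subsection{A maximal inequality for the geometric median field}
Each point pulls on a geometric median with a unit vector, weighted by its posterior mass. We bound the strongest pull of the contamination, over all times and directions, by
\begin{equation}\label{eq:H}
H_Q(g)=\sup_{z\ge0}\ \sup_{\norm{\theta}=1}\int\ip{\hat\xi}{\theta}_+\max\{1,\ell_z(g,\xi)\}\,Q(\dd\xi).
\end{equation}
The value of $H_Q$ at the initial point controls the whole trajectory.

\begin{lemma}\label{lem:confine}
Let $C>1$ and $R\ge24C$. Let $\bar\xi$ be the mean of $P$ and put $T(g)=\max\{1,|\ip{g}{\bar\xi}|,S_Q(g)\}$. If
\[
e^{36CT(g)^2/R}\,H_Q(g)\le\lambda\sqrt{1-C^{-2}},
\]
then every solution with $Z_0=g$ satisfies $\norm{Z_t-(1-t)g}\le Ct$ for all $t\in[0,1)$.
\end{lemma}

It remains to bound the tail of $H_Q(G)$. For $Q=\delta_b$ we have $H_Q(g)=\exp(\ip{g}{\hat b}_+^2/2)$, so $\Prob(H_Q(G)>a)=\Phib(\sqrt{2\log a})$ for $a>1$. To leading order, no distribution in any dimension has a heavier tail.

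\begin{theorem}\label{thm:max}
For every $n$ and every probability measure $Q$ on $\R^n\setminus\{0\}$,
\begin{align}
\Prob(H_Q(G)>a)&\le\Big(1+\frac{K}{\log a}\Big)\,\Phib\big(\sqrt{2\log a}\big)&&\text{for }a>1,\label{eq:maxsharp}\\
\Prob(H_Q(G)>a)&\le\frac{0.83}{a-1}&&\text{for }a\ge48.\label{eq:maxexplicit}
\end{align}
\end{theorem}

\subsection{Wasserstein bounds for general contamination}
Let $W_1$ be the $1$-Wasserstein distance. Since $Q$ need not have a first moment, we also use the transport distance $W_1^{R}$ with truncated cost $\min\{\norm{x-y},R\}$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1/2$ and $0<\delta\le1/2$. Let $P$ be supported in $\Ball{1}$ and let $Q$ be any distribution supported in $\{\norm{\xi}\ge R\}$, where
\begin{equation}\label{eq:sep}
R\ge144\,\delta^{-3/2}\Big(w(Q)^2+4\log\frac1{\delta\epsilon}\Big).
\end{equation}
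For the solution process with target $\Pc$, define the escape probability
\[
p=\Prob\big(\norm{Z_t-(1-t)Z_0}>\delta^{-1/2}\,t\ \text{ for some }t<1\big).
\]
\begin{enumerate}
\item[(a)] We have $p\le\big(1+2\delta+K/\log(1/\epsilon)\big)\,\epsilon^*$.
\item[(b)] If $\epsilon\le1/50$ and $\delta\le1/100$, then $p\le\frac78\epsilon$.
\item[(c)] If $2\log((1-\delta)\lambda)\ge w(Q)^2$, then $p\le\Phib\big(\sqrt{2\log((1-\delta)\lambda)}-w(Q)\big)+\delta\epsilon^2$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:Wtrunc}
\limsup_{t\nearrow1}W_1^R(\rho_t,P)\le1+\delta^{-1/2}+pR,
\end{equation}
and if $Q$ is also supported in $\Ball{\kappa R}$ for some $\kappa\ge1$, then
\begin{equation}\label{eq:W}
\limsup_{t\nearrow1}W_1(\rho_t,P)\le1+\delta^{-1/2}+p\kappa R.
\end{equation}
In comparison, $W_1(\Pc,P)\ge W_1^R(\Pc,P)\ge\epsilon(R-1)$.
\end{theorem}

A trajectory that does not escape has all its limit points in $\Ball{\delta^{-1/2}}$, so $p$ bounds the probability of generating an outlier. By \eqref{eq:dirac}, two point masses give $p\ge\epsilon^*$. Hence (a) is optimal up to a factor that tends to one as $\delta,\epsilon\to0$. The dimension enters only through $w(Q)$.

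Letting $R\to\infty$ gives the factor by which the error of standard FM is reduced.

\begin{corollary}\label{cor:ratio}
Fix $0<\epsilon<1/2$ and $\kappa\ge1$. For each $R$, let $P$ be supported in $\Ball{1}$ and $Q$ in $\{R\le\norm{\xi}\le\kappa R\}$. Both distributions and the dimension may depend on $R$, provided $w(Q)^2=o(R)$, which is automatic in fixed dimension. Then
\[
\limsup_{R\to\infty}\ \limsup_{t\nearrow1}\frac{W_1(\rho_t,P)}{W_1(\Pc,P)}\le
\begin{cases}
\kappa\,\big(1+K/\log(1/\epsilon)\big)\,\epsilon^*/\epsilon&\text{in all cases},\\[2pt]
7\kappa/8&\text{if }\epsilon\le1/50,\\[2pt]
\kappa\,\epsilon^*/\epsilon&\text{if }w(Q)\to0.
\end{cases}
\]
If $W_1$ is replaced by $W_1^R$, these bounds hold with $\kappa$ replaced by $1$ and with no outer bound on the support of $Q$.
\end{corollary}

The first bound is asymptotic to $\kappa/\sqrt{4\pi\log(1/\epsilon)}$, so it gives a strict improvement for every $\kappa$ once $\epsilon$ is small. The third applies when a fixed compactly supported distribution is translated to infinity. Then $w(Q)\to0$ and $\kappa$ can be taken arbitrarily close to one, so the ratio is at most $\epsilon^*/\epsilon<1$ for every $\epsilon<1/2$. Translating a point mass gives the main theorem of \citet{HO}.

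\section{Discussion and Limitations}
One might hope that the strict improvement in $W_1$ holds for every remote $Q$ and every $\epsilon<1/2$, or that for small $\epsilon$ no separation is needed. Both statements are false.

\begin{proposition}\label{prop:counter}
\begin{enumerate}
\item[(a)] Let $n=1$, $P=\delta_0$ and $Q=\frac12(\delta_R+\delta_{9R/8})$. If $\epsilon<1/2$ is sufficiently close to $1/2$, then for every $R>0$,
\[
\liminf_{t\nearrow1}W_1(\rho_t,P)>W_1(\Pc,P).
\]
\item[(b)] Let $P$ be uniform on the standard basis vectors $e_1,\dots,e_n$ and let $Q=\delta_0$. For every fixed $\epsilon\in(0,1/2)$, we have $\Prob(\lim_{t\nearrow1}Z_t=0)\to1$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

In (a) we have $\kappa=9/8<8/7$, so for the same contamination Corollary~\ref{cor:ratio} gives a strict improvement when $\epsilon\le1/50$. In (b) the Wasserstein error of the $L_{2,1}$ flow tends to $1$, while that of standard FM is $\epsilon$.

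Some questions remain. We do not know whether the escape probability is below $\epsilon$ for every sufficiently remote $Q$ when $1/50<\epsilon<1/2$, or whether the dependence on $\kappa$ can be removed for small $\epsilon$. We do not prove convergence of general trajectories as $t\nearrow1$. The numerical constants are not optimized. As in \citet{HO}, the robustness guarantees concern bounded clean targets and population-optimal fields.

\section{Conclusion}
The $L_{2,1}$ flow is well posed for every target, and it suppresses a small proportion of remote contamination whatever its shape. The worst-case outlier probability is asymptotically $\epsilon/\sqrt{4\pi\log(1/\epsilon)}$, uniformly in the dimension. Nearby contamination can instead be amplified. Describing the transition between these two regimes is a natural next problem.

\appendix
\section{Proofs}\label{app:proofs}
We prove the statements in the order of the main text. Two auxiliary lemmas used for Theorem~\ref{thm:max} are proved at the end, independently of the other results.

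\begin{proof}[Proof of Theorem~\ref{thm:wp}]
We work with \eqref{eq:odeY}.

\emph{Growth.} We start with a standard estimate (compare \citealp[Lemma 2.1]{minsker}). Suppose $q=\pi(\Ball{a})\ge3/4$ and $m$ is a median of $\pi$. Comparing $m$ with $0$ gives $0\ge q(\norm m-2a)-(1-q)\norm m$, so $\norm m\le3a$.

Choose $a_0$ with $\mu(\Ball{a_0})\ge1/2$. Since $\pi_{z,y}(\dd\xi)\propto e^{-\norm{y-z\xi}^2/2}\mu(\dd\xi)$,
\[
\pi_{z,y}(\norm\xi>a)\le2\,\mu(\norm\xi>a)\exp\Big(\tfrac12(\norm y+za_0)^2-\tfrac12(za-\norm y)_+^2\Big).
\]
Letting $a$ be large shows that the medians are bounded on compact subsets of $[0,\infty)\times\R^n$. For $z>0$, the choice $za=2\norm y+za_0+3$ makes the right-hand side at most $2e^{-9/2}<1/4$. Thus
\[
\norm{m(z,y)}\le3a_0+(6\norm y+9)/z .
\]
By Gr\"onwall's inequality no solution blows up at a positive time. Local existence from every point therefore implies global existence.

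\emph{Targets not concentrated on a line.} Let $(z,y)$ range over a compact set, and let $B$ be a closed ball containing the corresponding medians. Choose a ball $B'$ such that $\mu|_{B'}$ is not concentrated on a line. On $B'$ the density of $\pi_{z,y}$ with respect to $\mu$ is uniformly bounded below.

Along a line $L$, the function $a\mapsto\norm{a-\xi}$ is convex, and for $\xi\notin L$ its second derivative is $\operatorname{dist}(\xi,L)^2/\norm{a-\xi}^3$. The integral $\int_{B'}\operatorname{dist}(\xi,L)^2\mu(\dd\xi)$ is continuous and positive on the compact set of lines meeting $B$. Hence all the median objectives are $c$-strongly convex on $B$ for one $c>0$. For two of these posteriors $\pi,\tilde\pi$ with medians $m,\tilde m$, it follows that
\[
c\norm{m-\tilde m}^2\le\int(\norm{\tilde m-\xi}-\norm{m-\xi})\,(\pi-\tilde\pi)(\dd\xi)\le\norm{m-\tilde m}\,|\pi-\tilde\pi|(\R^n).
\]
The weights $e^{-\norm{y-z\xi}^2/2}$ are bounded, continuous in $(z,y)$ and $1$-Lipschitz in $y$, and their $\mu$-integral is locally bounded below. So the median is unique, continuous in $(z,y)$, and Lipschitz in $y$ on compact sets. The Picard--Lindel\"of theorem gives existence, uniqueness and continuous dependence on the initial point.

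\emph{Targets concentrated on a line.} Write the line as $o+\R e$ with $\norm e=1$ and $o\perp e$. All medians lie on it, and $\pi_{z,y}$ depends on $y$ only through $\eta=\ip ye$. We identify it with a distribution $\pi_{z,\eta}$ on $\R$. A solution from $g$ has the form $Y(z)=g-\ip ge e+zo+\eta(z)e$, and the ODE reduces to $\eta'=f(z,\eta)$. Here $f$ is a Borel selection of ordinary medians of $\pi_{z,\eta}$, which may depend on $g$.

Let $z>0$ and $\eta<\tilde\eta$. We claim that any medians $m$ of $\pi_{z,\eta}$ and $\tilde m$ of $\pi_{z,\tilde\eta}$ satisfy $m\le\tilde m$. Otherwise $\pi_{z,\eta}([m,\infty))\ge1/2$ and $\pi_{z,\tilde\eta}((-\infty,m))\ge1/2$, so both half-lines have positive mass. The likelihood ratio of $\pi_{z,\tilde\eta}$ to $\pi_{z,\eta}$ is strictly increasing. This gives $\pi_{z,\tilde\eta}([m,\infty))>1/2$, a contradiction.

Given $(z_0,\eta_0)$, let $M\ge1$ bound $|f|$ on $[z_0,z_0+1]\times[\eta_0-1,\eta_0+1]$. The $M$-Lipschitz functions on $[z_0,z_0+1/M]$ with initial value $\eta_0$ form a complete lattice. By the claim, $\eta\mapsto\eta_0+\int_{z_0}^{\,\cdot}f(s,\eta(s))\,\dd s$ is an order-preserving map of this lattice into itself. Every such map has a fixed point \citep{tarski}, which proves local existence.

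The claim also shows that if two solutions, for any selections, satisfy $\eta(0)<\tilde\eta(0)$, then $\tilde\eta-\eta$ is nondecreasing. For fixed $z$, the sets of values $\eta(z)$ reachable from distinct initial values are therefore strictly ordered, and all but countably many are singletons. Apply this to all rational $z$. Outside a countable set of values of $\ip ge$, the path $\eta$ is then unique and independent of the selection. It is monotone in $\ip ge$, hence Borel.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Write $T=T(g)$. We first show that
\begin{equation}\label{eq:tube}
\norm{y-g}\le Cz+1/R\quad\Longrightarrow\quad\norm{m(z,y)}\le C.
\end{equation}
Let $d=\norm{y-g}$ and $A=\int\ell_z(y,\xi)P(\dd\xi)$. Jensen's inequality gives $\log A\ge-zT-zd-z^2/2$. For $\xi\in\operatorname{supp}Q$ put $s=z\norm\xi$, so that $z\le s/R$ and $d\le(Cs+1)/R$. Then
\[
\log\frac{\ell_z(y,\xi)}{A}\le\log\ell_z(g,\xi)+\Delta,\qquad
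\Delta=sd+zd+zT+\frac{z^2}2\le\frac{3(Cs^2+sT)}{R}.
\]
If $s\le3T$, then $\Delta\le36CT^2/R$. If $s>3T$, then $R\ge24C$ gives
\[
\log\ell_z(g,\xi)+\Delta\le sT-\frac{s^2}2+\frac{s^2+sT}8=\frac{3s}8(3T-s)<0.
\]
In both cases,
\begin{equation}\label{eq:weights}
\ell_z(y,\xi)\le A\,e^{36CT^2/R}\max\{1,\ell_z(g,\xi)\}.
\end{equation}

Suppose that a median $m$ of $\pi_{z,y}$ has $\norm m>C$. Put $\theta=\hat m$ and choose $r_0\in(C,\norm m)$. Along the ray $r\mapsto r\theta$, the median objective is convex and minimal at $\norm m$, so its right derivative at $r_0$ is nonpositive.

Consider the right derivative of $r\mapsto\norm{r\theta-\xi}$ at $r_0$. For $\norm\xi\le1$ it is at least $\sqrt{1-r_0^{-2}}$, because the angle between $\theta$ and $r_0\theta-\xi$ is at most $\arcsin(1/r_0)$. For $\xi\in\operatorname{supp}Q$ it is at least the derivative at $r=0$, which equals $-\ip{\hat\xi}\theta$. With \eqref{eq:weights} and the hypothesis, we obtain
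\[
\lambda\sqrt{1-r_0^{-2}}\le\frac1A\int\ip{\hat\xi}\theta_+\ell_z(y,\xi)\,Q(\dd\xi)\le e^{36CT^2/R}H_Q(g)\le\lambda\sqrt{1-C^{-2}}.
\]
This contradicts $r_0>C$ and proves \eqref{eq:tube}.

If $\norm{Y(z)-g}$ reached $Cz+1/R$ at a first time $z_1$, then \eqref{eq:tube} would give $\norm{Y(z_1)-g}\le Cz_1$, which is impossible. So \eqref{eq:tube} applies at all times and $\norm{Y(z)-g}\le Cz$. Multiplying by $1-t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Write $H=H_Q$. Maximizing over $z$ gives
\begin{equation}\label{eq:envelope}
\sup_{z\ge0}\ell_z(g,\xi)=\exp\big(\ip g{\hat\xi}_+^2/2\big),
\end{equation}
so $0<H<\infty$. Maxima, mixtures and suprema of log-convex functions are log-convex, so $\log H$ is convex.

\emph{Step 1: reduction to a gradient.} Define the convex $C^1$ function
\begin{equation}\label{eq:Psi}
\Psi(g)=\int\Lambda(\ip g{\hat\xi})\,Q(\dd\xi),\qquad\Lambda(s)=\int_0^{s_+}(e^{r^2/2}-1)\,\dd r.
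\end{equation}
Opposing directions can cancel in $\nabla\Psi$, and we need a second function to account for this. For a pair $(\xi,\zeta)$ let $\sigma=-\ip{\hat\xi}{\hat\zeta}$ and $v=\hat\zeta+\sigma\hat\xi$. Then $v\perp\xi$ and $\norm v^2=1-\sigma^2$. Set
\begin{equation}\label{eq:N}
N_z(g)=\iint_{\{\sigma>0\}}\sigma\,\ell_z(g,\xi)\,e^{\ip gv^2/2}\,Q(\dd\xi)Q(\dd\zeta),\qquad N=\sup_{z\ge0}N_z.
\end{equation}

Fix $g$, $z$ and a unit vector $\theta$, and put
\[
f(\xi)=\mathbf 1_{\{\ip\xi\theta>0\}}(\ell_z(g,\xi)-1)_+,\qquad V=\int f(\xi)\,\hat\xi\,Q(\dd\xi).
\]
The integral in \eqref{eq:H} is at most $1+\norm V$. By \eqref{eq:envelope} we have $0\le f(\xi)\le\Lambda'(\ip g{\hat\xi})$. Therefore
\begin{align*}
\ip V{V-\nabla\Psi(g)}&=\iint\sigma f(\xi)\big(\Lambda'(\ip g{\hat\zeta})-f(\zeta)\big)\,Q(\dd\xi)Q(\dd\zeta)\\
&\le\iint_{\{\sigma>0\}}\sigma f(\xi)\,\Lambda'(\ip g{\hat\zeta})\,Q(\dd\xi)Q(\dd\zeta).
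\end{align*}
If $f(\xi)>0$, then $\ip g{\hat\xi}>0$. If also $\sigma>0$, then $\ip g{\hat\zeta}\le\ip gv$, and so $\Lambda'(\ip g{\hat\zeta})\le e^{\ip gv^2/2}$. The last integral is thus at most $N(g)$, and $\norm V^2\le\norm V\norm{\nabla\Psi(g)}+N(g)$. Taking the supremum over $z$ and $\theta$, we find that $M=(H-1)_+$ satisfies
\begin{equation}\label{eq:pointwise}
M^2\le M\norm{\nabla\Psi}+N,\qquad\text{and hence}\qquad H\le1+\norm{\nabla\Psi}+\sqrt N.
\end{equation}

Let $\Omega(r)=\int_0^re^{s^2/2}\dd s$. Lemma~\ref{lem:energy} provides, for all $r,r'\ge0$, a set $E_{r,r'}$ with
\begin{equation}\label{eq:energy}
P_0(E_{r,r'}^c)\le\Phib(r)+\Phib(r'),\qquad\int_{E_{r,r'}}\norm{\nabla\Psi}^2\dd P_0\le\varphi(0)\big(\Omega(r)+r'\big).
\end{equation}
Lemma~\ref{lem:cancel} gives
\begin{equation}\label{eq:cancel}
P_0(N>\beta)\le2/\beta\qquad\text{for all }\beta>0.
\end{equation}

\emph{Step 2: the explicit bound.} Let $k=a-1\ge47$, $b=0.8k$, $r=\sqrt{2\log b}$ and $r'=\sqrt2\,r$. By \eqref{eq:pointwise}, $H>a$ implies $\norm{\nabla\Psi}>b$ or $N>0.2k^2$. We use $\Phib(x)\le\varphi(x)/x$ and
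\begin{equation}\label{eq:Omega}
\Omega(r)\le\int_0^re^{rs/2}\dd s\le\frac{2e^{r^2/2}}r.
\end{equation}
Markov's inequality on $E_{r,r'}$, together with \eqref{eq:energy} and \eqref{eq:cancel}, yields
\[
k\,P_0(H>a)\le\frac{\varphi(0)}{0.8}\Big(\frac3r+\frac{r'+1/r'}b\Big)+\frac{10}k.
\]
The right-hand side decreases in $k$. At $k=47$ it is less than $\frac12(1.115+0.109)+0.213<0.83$. This proves \eqref{eq:maxexplicit}.

\emph{Step 3: a truncated second moment.} Let $x$ exceed a large universal constant, and put $x'=x+x^{-3}$ and $E=E_{x',2x}\cap\{N\le e^{x^2}\}$. Since $\Phib(x)-\Phib(x')\ge x^{-3}\varphi(x')$,
\[
P_0(E^c)\le\Phib(x')+\Phib(2x)+2e^{-x^2}\le\Phib(x).
\]
Integrating \eqref{eq:cancel} gives $\int_EN\,\dd P_0\le1+2x^2$. Also $\Omega(x')=(1+O(x^{-2}))\,e^{x^2/2}/x$. By \eqref{eq:pointwise}, \eqref{eq:energy} and Minkowski's inequality,
\[
\int_EH^2\,\dd P_0\le\Big(\sqrt{\varphi(0)(\Omega(x')+2x)}+O(x)\Big)^2=(1+O(x^{-2}))\,\varphi(0)\frac{e^{x^2/2}}x.
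\]
Let $q=(\log H)^*$. On a set of measure at least $\Phi(x)$, the integral of $H^2$ is at least the integral of its quantile function over $(0,\Phi(x))$. Hence
\begin{equation}\label{eq:I}
I(x):=\int_{-\infty}^xe^{2q(s)}\varphi(s)\,\dd s\le(1+O(x^{-2}))\,\varphi(0)\frac{e^{x^2/2}}x.
\end{equation}

\emph{Step 4: the sharp bound.} By (G1), $q$ is convex. For large $r$ put $x=r+1/r$, and consider the probability density $\omega(s)=re^{-r(x-s)}$ on $(-\infty,x]$. It has mean $r$ and variance $r^{-2}$, and $\int\omega\log\omega=\log r-1$. Jensen's inequality, applied first to the logarithm and then to $q$, gives
\[
\log I(x)\ge\int_{-\infty}^x(2q+\log\varphi-\log\omega)\,\omega\,\dd s\ge2q(r)+\log\varphi(0)-\frac{r^2+r^{-2}}2+1-\log r.
\]
On the other hand, \eqref{eq:I} gives $\log I(x)\le\log\varphi(0)+r^2/2+1-\log r+O(r^{-2})$. Thus $q(r)\le r^2/2+K_1/r^2$ for all large $r$.

For large $a$, define $r>0$ by $r^2/2=\log a-K_1/\log a$. Then $r^2\ge\log a$, so $q(r)\le\log a$. Using $\Phib(r)=(1+O(r^{-2}))\varphi(r)/r$, we conclude
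\[
P_0(H>a)\le\Phib(r)=\big(1+O(1/\log a)\big)\,\Phib\big(\sqrt{2\log a}\big).
\]
On the remaining bounded range of $a$, the right-hand side of \eqref{eq:maxsharp} exceeds one once $K$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The solution process exists by Theorem~\ref{thm:wp}. Write $w=w(Q)$. The function $S_Q$ is convex and $1$-Lipschitz. By (G1) and Jensen's inequality, $S_Q^*(0)\le w$ (an observation of Kwapie\'n). Then (G2) gives
\begin{equation}\label{eq:width}
\Prob(S_Q(G)>w+x)\le\Phib(x),\qquad x\ge0.
\end{equation}
Take $C=\delta^{-1/2}$ and $x=2\sqrt{\log(1/(\delta\epsilon))}>1$. Since $\norm{\bar\xi}\le1$,
\[
\Prob(T(G)>w+x)\le3\Phib(x)\le\tfrac32\delta^2\epsilon^2\le\delta\epsilon^2.
\]
Condition \eqref{eq:sep} implies $R\ge24C$ and $36C(w+x)^2/R\le\delta/2$. Moreover $e^{\delta/2}(1-\delta)\le\sqrt{1-\delta}=\sqrt{1-C^{-2}}$. So Lemma~\ref{lem:confine} applies whenever $T(g)\le w+x$ and $H_Q(g)\le a:=(1-\delta)\lambda$. Therefore
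\begin{equation}\label{eq:transfer}
p\le\Prob(H_Q(G)>a)+\delta\epsilon^2.
\end{equation}

For (a), first let $\epsilon$ be below a small universal constant. Since $\lambda/2\le a\le\lambda$, the Gaussian tail asymptotics give
\[
\Phib\big(\sqrt{2\log a}\big)=\big(1+O(1/\log\lambda)\big)\frac{\epsilon^*}{1-\delta}.
\]
Insert this and \eqref{eq:maxsharp} into \eqref{eq:transfer}, and use $(1-\delta)^{-1}\le1+2\delta$ and $\epsilon^2=O(\epsilon^*/\log(1/\epsilon))$. For the remaining $\epsilon$, the bound in (a) exceeds one when $K$ is large.

For (b), we have $a\ge0.99\cdot49>48$ and $\epsilon(a-1)\ge0.99\cdot0.98-0.02>0.95$. By \eqref{eq:maxexplicit}, $p\le(0.83/0.95+0.0002)\,\epsilon<\frac78\epsilon$.

For (c), \eqref{eq:envelope} gives $H_Q\le\exp((S_Q)_+^2/2)$. Combine \eqref{eq:width} with \eqref{eq:transfer}.

For the Wasserstein bounds, let $X\sim P$ be independent of the process. If the trajectory does not escape, then $\norm{Z_t-X}\le(1-t)\norm{Z_0}+C+1$. If it does, the truncated cost is at most $R$. This proves \eqref{eq:Wtrunc}. If $Q$ is supported in $\Ball{\kappa R}$, then every median lies in that ball, because projecting an outside point onto the ball reduces its distance to every point of the support. Then \eqref{eq:odeY} gives $\norm{Z_t-(1-t)Z_0}\le\kappa R$ for all trajectories, and \eqref{eq:W} follows.

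Finally, $f(x)=\min\{\norm x,R\}$ is $1$-Lipschitz for the truncated cost. Hence $W_1^R(\Pc,P)\ge\int f\,\dd(\Pc-P)\ge\epsilon(R-1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
For fixed $\delta$, condition \eqref{eq:sep} holds for all large $R$. Divide \eqref{eq:W} or \eqref{eq:Wtrunc} by $\epsilon(R-1)$ and insert (a), (b) or (c). Then let $R\to\infty$ and afterwards $\delta\to0$. If $w(Q)\to0$, part (c) applies for small $\delta$ and large $R$ because $\lambda>1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
(a) Scaling the target by $R$ replaces $Y(z)$ by $Y(Rz)$, and so multiplies the limit points of $Z_t=Y(z)/(1+z)$ by $R$. It suffices to bound these limit points for $R=1$. Put $b=9/8$ and $\alpha=\sqrt{\log\lambda}$, and assume $\alpha<1/2$. The posterior weights of $0,1,b$ are proportional to $2\lambda$, $\ell_z(y,1)$, $\ell_z(y,b)$. For $y\ge z$, the inequality of arithmetic and geometric means gives
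\[
\tfrac12\big(\ell_z(y,1)+\ell_z(y,b)\big)\ge\exp\big(\tfrac{17}{16}zy-\tfrac{145}{256}z^2\big)\ge e^{z(y-z)}.
\]
Hence $m(z,y)\ge1$ whenever $z(y-z)>\alpha^2$. Also $m\ge0$ everywhere.

Let $Y(0)=g>2\alpha$. Then $z(Y(z)-z)>\alpha^2$ at $z=\alpha$. This inequality persists, because $Y(z)-z$ is nondecreasing while it holds. Thus $Y(z)\ge z+g-\alpha$ for $z\ge\alpha$, and $\liminf Z_t\ge1$.

If $g>1/2+\alpha$, then moreover $Y(4)>4b$. For $z\ge4$ and $y>bz$,
\[
\frac{2\lambda+\ell_z(y,1)}{\ell_z(y,b)}\le2\lambda e^{-z^2b^2/2}+e^{-z^2(b-1)^2/2}\le4e^{-8}+e^{-1/8}<1,
\]
so $m(z,y)=b$. Therefore $Y(z)-bz$ is constant for $z\ge4$, and $Z_t\to b$. For general $R$, Fatou's lemma now gives
\[
\frac1R\liminf_{t\nearrow1}W_1(\rho_t,\delta_0)\ge\Phib(2\alpha)+\tfrac18\Phib(\tfrac12+\alpha).
\]
As $\epsilon\nearrow1/2$, the right-hand side tends to $\frac12+\frac18\Phib(\frac12)$, which exceeds $17/32$ because $\Phib(\frac12)>0.3$. But $W_1(\Pc,\delta_0)/R=17\epsilon/16<17/32$.

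(b) The origin is the unique median of $\pi_{z,g}$ if $(1-\epsilon)\norm{n^{-1}\sum_i\ell_z(g,e_i)e_i}<\epsilon$. By \eqref{eq:envelope}, this holds for all $z$ when
\[
U(g):=n^{-2}\sum_{i=1}^ne^{(g_i)_+^2}<\lambda^{-2}.
\]
In that case $Y\equiv g$ is the solution, and $Z_t\to0$. Put $r=\sqrt{2\log n}$. Then $\Prob(\max_iG_i>r)\le\varphi(0)/r$, and by \eqref{eq:Omega},
\[
\E\big[U(G)\mathbf 1_{\{\max_iG_i\le r\}}\big]\le\frac{1/2+\varphi(0)\Omega(r)}n\le\frac1{2n}+\frac{2\varphi(0)}r.
\]
So $U(G)\to0$ in probability.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $\Psi$ be given by \eqref{eq:Psi}. For $r,r'\ge0$, the set $E_{r,r'}=\{\Psi^*(-r')\le\Psi\le\Psi^*(r)\}$ satisfies \eqref{eq:energy}.
\end{lemma}

\begin{proof}
The bound on $P_0(E_{r,r'}^c)$ follows from the definition of $\Psi^*$. We claim that for $h_1\le h_2$,
\begin{equation}\label{eq:band}
\int_{\{h_1\le\Psi\le h_2\}}\norm{\nabla\Psi}^2\,\dd P_0\le\varphi(0)(h_2-h_1).
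\end{equation}
Indeed,
\[
\norm{\nabla\Psi(g)}^2\le\int\Lambda'(\ip g{\hat\xi})\,\ip{\nabla\Psi(g)}{\hat\xi}_+\,Q(\dd\xi).
\]
Fix $\xi$ and $g_\perp\perp\xi$, and put $\psi(s)=\Psi(g_\perp+s\hat\xi)$. By convexity, $\{\psi'>0\}$ is an interval on which $\psi$ increases. Since $\Lambda'(s)\varphi(s)\le\varphi(0)$,
\[
\int_{\{h_1\le\psi\le h_2\}}\Lambda'(s)\,\psi'(s)_+\,\varphi(s)\,\dd s\le\varphi(0)(h_2-h_1).
\]
Integrating over the Gaussian law of $g_\perp$ and then over $Q$ proves \eqref{eq:band}.

Let $x<y$, $h_1=\Psi^*(x)$, $h_2=\Psi^*(y)$ and $B=\{h_1<\Psi<h_2\}$. Then $P_0(B)\le\Phi(y)-\Phi(x)$, and $\Phi(x)\le P_0(\Psi\le h)\le\Phi(y)$ for $h_1<h<h_2$. The coarea formula and (G2) give the first inequality below. The Cauchy--Schwarz inequality and \eqref{eq:band} give the second:
\[
(h_2-h_1)\min_{[x,y]}\varphi\le\int_B\norm{\nabla\Psi}\,\dd P_0\le\sqrt{\varphi(0)(h_2-h_1)(\Phi(y)-\Phi(x))}.
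\]
By (G1), $\Psi^*$ is convex. Letting $y\searrow x$ shows that its right derivative at $x$ is at most $\varphi(0)/\varphi(x)=e^{x^2/2}$. By convexity, this derivative is at most $1$ on $(-\infty,0]$. Hence $\Psi^*(r)-\Psi^*(-r')\le\Omega(r)+r'$, and \eqref{eq:band} completes the proof.
\end{proof}

\begin{lemma}\label{lem:cancel}
The function $N$ in \eqref{eq:N} satisfies $P_0(N>\beta)\le2/\beta$ for every $\beta>0$.
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:N} is convex in $g$, continuous in $z$ and bounded by $e^{\norm g^2}$. So $N_z(g)$ is finite, convex in $g$ and continuous in $z$. It therefore suffices to bound the maximum over finitely many times $0=z_0<z_1<\dots<z_J$, omitting $z_0$. Let $A_0=\R^n$ and
\[
A_j=\{g:N_{z_i}(g)\le\beta\text{ and }N_{z_i}(-g)\le\beta\text{ for }1\le i\le j\},\qquad D_j=A_{j-1}\setminus A_j.
\]
The sets $A_j$ are symmetric, convex and decreasing. Each $D_j$ is symmetric, and $N_{z_j}(g)+N_{z_j}(-g)>\beta$ on it. Hence
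\begin{equation}\label{eq:stop}
\beta\,P_0(A_J^c)\le2\sum_{j=1}^J\int_{D_j}N_{z_j}\,\dd P_0.
\end{equation}

Fix a pair $(\xi,\zeta)$ with $\sigma>0$. Since $\det(I_n-vv^{\top})=\sigma^2$, the measure
\[
\nu(\dd g)=\sigma\,e^{\ip gv^2/2}P_0(\dd g)
\]
is a centered Gaussian probability measure. Since $v\perp\xi$, the measure $\ell_z(g,\xi)\,\nu(\dd g)$ is its translate by $z\xi$. By (G3), the contribution of this pair to the sum in \eqref{eq:stop} is
\begin{align*}
\sum_{j=1}^J\nu(D_j-z_j\xi)&=\sum_{j=1}^J\big(\nu(A_{j-1}-z_j\xi)-\nu(A_j-z_j\xi)\big)\\
&\le\sum_{j=1}^J\big(\nu(A_{j-1}-z_{j-1}\xi)-\nu(A_j-z_j\xi)\big)\le1.
\end{align*}
Integrating over the pair gives $P_0(\max_{1\le j\le J}N_{z_j}>\beta)\le P_0(A_J^c)\le2/\beta$. Letting the times exhaust the positive rationals proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo}
M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. In \emph{ICLR}, 2023.

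\bibitem[Anderson(1955)]{anderson}
T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem[B\'enilan et~al.(1995)]{benilan}
P.~B\'enilan, L.~Boccardo, T.~Gallou\"et, R.~Gariepy, M.~Pierre, and J.~L. V\'azquez. An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:241--273, 1995.

\bibitem[Betta et~al.(2002)]{betta}
M.~F. Betta, F.~Brock, A.~Mercaldo, and M.~R. Posteraro. A comparison result related to Gauss measure. \emph{C. R. Acad. Sci. Paris, Ser. I}, 334:451--456, 2002.

\bibitem[Borell(1975)]{borell}
C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.

\bibitem[Ehrhard(1983)]{ehrhard}
A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53:281--301, 1983.

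\bibitem[Eldan and Lee(2018)]{EL}
R.~Eldan and J.~R. Lee. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.}, 167:969--993, 2018.

\bibitem[Gozlan et~al.(2019)]{GMRS}
N.~Gozlan, M.~Madiman, C.~Roberto, and P.-M. Samson. Deviation inequalities for convex functions motivated by the Talagrand conjecture. \emph{J. Math. Sci.}, 238(4), 2019. arXiv:1706.08688.

\bibitem[Heilmann and Ochs(2026)]{HO}
P.-H. Heilmann and P.~Ochs. Euclidean distance-based Flow Matching. arXiv:2610.18534, 2026.

\bibitem[Huber(1964)]{huber}
P.~J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35:73--101, 1964.

\bibitem[Khrapov et~al.(2024)]{khrapov}
A.~Khrapov, V.~Popov, T.~Sadekova, A.~Yermekova, and M.~Kudinov. Improving diffusion models's data-corruption resistance using scheduled pseudo-Huber loss. arXiv:2403.16728, 2024.

\bibitem[Lehec(2016)]{lehec}
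J.~Lehec. Regularization in $L_1$ for the Ornstein--Uhlenbeck semigroup. \emph{Ann. Fac. Sci. Toulouse Math.}, 25:191--204, 2016.

\bibitem[Li and Dong(2026)]{li}
L.~Li and Y.~Dong. Robust diffusion models via divergence-induced weighted denoising. arXiv:2606.22521, 2026.

\bibitem[Lipman et~al.(2023)]{lipman}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.

\bibitem[Liu et~al.(2023)]{liu}
X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. In \emph{ICLR}, 2023.

\bibitem[Minsker(2015)]{minsker}
S.~Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 21:2308--2335, 2015.

\bibitem[Schofield et~al.(2026)]{schofield}
C.~Schofield, L.~Ghafourpour, P.~H. Wong, C.~A. Anastassiou, and R.~E. Turner. Conditional flow matching for single-neuron electrophysiology: Capturing multimodal responses across stimuli. arXiv:2610.06520, 2026.

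\bibitem[Sudakov and Tsirel'son(1974)]{ST}
V.~N. Sudakov and B.~S. Tsirel'son. Extremal properties of half-spaces for spherically invariant measures. \emph{Zap. Nauchn. Sem. LOMI}, 41:14--24, 1974.

\bibitem[Talenti(1976)]{talenti}
G.~Talenti. Elliptic equations and rearrangements. \emph{Ann. Scuola Norm. Sup. Pisa}, 3:697--718, 1976.

\bibitem[Tarski(1955)]{tarski}
A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific J. Math.}, 5:285--309, 1955.

\bibitem[Wang et~al.(2026)]{wang}
Z.~Wang, J.~Yu, F.~Zhang, X.~Zhang, and S.~Zhao. The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441, 2026.

\end{thebibliography}
\end{document}
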